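# The spherical 2+p spin glass: exponentially many strict minima near equilibrium in the full replica symmetry breaking phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a lower bound on the quenched complexity of the spherical $2+p$ spin glass ($p\ge4$, no field) in its Full Replica Symmetry Breaking (FRSB) phase. Let $x_c$ be the breakpoint of the Parisi function, and exclude the single point of the phase diagram where $x_c=1$. For every small $\varepsilon>0$, with probability exponentially close to one, the Thouless–Anderson–Palmer free energy has at least $\exp(0.9\,x_c\,\varepsilon N)$ strict local minima within $\varepsilon T$ per spin of equilibrium. They satisfy Plefka's condition and have a Hessian gap that depends on $\varepsilon$ but not on $N$. The bound also holds on the continuous transition line to the 1-FRSB phase. It extends to finite mixtures whose Parisi measure is supported on an interval $[0,q_c]$ with $x_c<1$, and to FRSB mixtures at zero temperature.

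---

Mean-field glasses are often classified by their metastable states. A jump in the Parisi function is associated with exponentially many strict minima of the free energy landscape, and a continuous Parisi function with marginal states. The spherical $2+p$ model has a transition between these two situations. Crisanti and Leuzzi [1] determined its phase diagram and found a 1-FRSB phase with positive complexity, which they interpreted as counting strict minima. This complexity goes to zero on the continuous transition line to the FRSB phase, in line with the conjecture that FRSB phases have vanishing complexity [2].

Other replica calculations find marginal states that break the supersymmetry of the counting problem [3]. For the Sherrington–Kirkpatrick model their complexity has recently been found to end at the equilibrium free energy, with Legendre parameter $x_c$ [4]. For the $2+4$ model at zero temperature, Kent-Dobias and Kurchan [5] predicted subdominant stable minima above the ground state. The closest rigorous result is due to Belius and Schmidt [6]. For every mixture, they showed that the second moment of the number of local optima with given radial derivative matches the squared first moment on the exponential scale. That count leaves the energy free and does not reach the bottom of an FRSB landscape. At the bottom, Sellke [7] proved that all near-ground states are asymptotically marginal.

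In this Letter we show that the vanishing found in Ref. [1] cannot be strengthened to a statement about the number of strict minima, even in an arbitrarily thin window above equilibrium. Their complexity grows at least linearly with the excess free energy, at positive as well as zero temperature.

We reach the minima by orthogonal steps from the origin, as in Subag's construction [8]. Each step is a critical point of the Hamiltonian in a band. It is obtained from a Kac–Rice second moment [9] improved by concentration, a scheme used by Huang and Sellke [10]. What is new is the choice of steps. A long step supplies the entropy and, because of FRSB, opens a small gap in the Hessian. A geometric sequence of shorter steps then removes the one remaining unstable direction.

***The Model.*** Let $g(q)=\sum_{p\ge2}\mu_pq^p/p$ be a polynomial of degree at least three, with $\mu_p\ge0$ and $\mu_2>0$. As in Ref. [1], the temperature is absorbed in the $\mu_p$. We use the rotation-invariant form of the model, in which repeated spin indices are allowed, and rescale the sphere to radius one. Then $H=-\beta\mathcal H/N$ is a centered Gaussian polynomial on $\mathbb R^N$ with

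$$\mathbb E\,H(m)H(m')=g(m\cdot m')/N .$$

The Thouless–Anderson–Palmer (TAP) free energy per spin is $-T\Phi$, where for $|m|<1$

$$\Phi(m)=H(m)+U(|m|^2),\qquad 2U(q)=\ln(1-q)+g(1)-g(q)-(1-q)g'(q). \tag{1}$$

Its minima are the maxima of $\Phi$. Put $\phi=(g'')^{-1/2}$. We assume that for some $q_c\in(0,1)$

$$\phi\text{ is concave on }[0,q_c],\qquad \phi(q_c)=1-q_c,\qquad x_c:=-\phi'(q_c)<1, \tag{2}$$

and we set

$$\Phi_c=\int_0^{q_c}\sqrt{g''(q)}\,dq+U(q_c). \tag{3}$$

These conditions hold in the FRSB phase. Indeed, let $x(q)$ be the distribution function of the Parisi measure, the optimizer of the Crisanti–Sommers formula [11]. The function that vanishes at $0$ together with its derivative, and has second derivative $g''(q)-(\int_q^1x)^{-2}$, is maximal on the support of this measure [11]. If the support is $[0,q_c]$ with $q_c>0$, it follows that $\int_q^1x=\phi(q)$ there. This gives (2) with $x_c\le1$, and the formula gives $\Phi_c$ as the equilibrium value of $-\beta f$.

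If $x_c=1$, the same criterion forces $\phi''(q_c)=0$. In the $2+p$ model this happens at one point only, where $q_c=(p-3)/p$. It is the end point of the discontinuous transition line of Ref. [1]. Thus (2) covers the rest of the FRSB phase, including its continuous boundary with the 1-FRSB phase.

**Theorem.** *(i) Assume (2). For every sufficiently small $\varepsilon>0$ there are $\gamma,c>0$ such that, for large $N$ and with probability at least $1-e^{-cN}$, at least*

$$\exp\left(\tfrac9{10}\,x_c\,\varepsilon N\right)$$

*points $m$ satisfy*

$$\nabla\Phi(m)=0,\qquad \nabla^2\Phi(m)\preceq-\gamma I,\qquad \Phi_c-\varepsilon\le\Phi(m)\le\Phi_c-0.99\,\varepsilon,$$

*as well as Plefka's condition $(1-|m|^2)^2g''(|m|^2)\le1-\gamma$.*

*(ii) Assume instead that $\phi$ is concave on $[0,1]$. Put $q_c=1$, $x_c=-\phi'(1)$ and $\Phi_c=\int_0^1\sqrt{g''}$. The same conclusion, without Plefka's condition, holds for $\Phi=H$ on the unit sphere, with Riemannian derivatives.*

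In (ii), $\Phi_c$ is the limit of $\max H$ on the sphere [12]. We prove both parts together.

***The Single Step.*** A step is specified by its starting level $q$, its length $\delta$ and a number $\eta>0$. Put

$$c_-=g''(q),\quad c_+=g''(q+\delta),\quad \bar c=\frac1\delta\int_q^{q+\delta}g'',\quad \omega=\frac{\bar c}{\sqrt{c_-c_+}},\quad \zeta=\frac{\delta\,g'''(q)}{2g''(q)} .$$

We always require $d:=\sqrt\eta/\zeta\le1/18$. Define $X,Y,\ell,r$ by

$$Y-X=\zeta/10,\qquad \omega X+Y=2+\eta,\qquad \ell=X/\sqrt{c_-},\qquad r=Y/\sqrt{c_+}. \tag{4}$$

Since $\omega=1+O(\delta^2)$, we have $X=1-\zeta/20+O(\delta^2)$ and $Y=1+\zeta/20+O(\delta^2)$. Let

$$K(s,t)=g(s+t)-g(s)-g'(s)t,\qquad M(s,t)=\frac{(\ell-r)K+r\,t\,\partial_tK}{\delta}.$$

At $(s,t)=(q,\delta)$ put $e=M$. At that point $\partial_tM=\lambda^+$ and $\partial_sM=\lambda^+-\lambda^-$, where

$$\begin{aligned}\lambda^+&=\ell\bar c+rc_+=\sqrt{c_+}\,(2+\eta),\\ \lambda^-&=\ell c_-+r\bar c=\sqrt{c_-}\,\bigl(2+\eta-(1-\omega)\zeta/10\bigr).\end{aligned} \tag{5}$$

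Let $G$ be a centered Gaussian field with covariance $K(q,z\cdot z')/N$, in dimension $N-O(1)$. If $|z|^2=\delta$, the mean of $G(z')$ given $G(z)=e$ and $\nabla G(z)=\lambda^+z$ is $M(q,z\cdot z')$.

It is convenient to rescale to $\hat G(\sigma)=G(\sqrt\delta\,\sigma)/(\delta\sqrt{\bar c})$. Its covariance is $\nu(\sigma\cdot\sigma')/N$, with

$$\nu(0)=\nu'(0)=0,\qquad \nu'(1)=1,\qquad \nu''(t)=1+\zeta(2t-1)+O(\delta^2).$$

Write $b=\nu''(1)$. The conditional mean becomes $\hat\beta_0\nu(t)+\rho_0t\nu'(t)$, where

$$\hat\beta_0=(\ell-r)\sqrt{\bar c}=0.9\,\zeta+O(\delta^2),\qquad \rho_0=r\sqrt{\bar c}=1-0.45\,\zeta+O(\delta^2).$$

The rescaled radial derivative is $\lambda=\sqrt b\,(2+\eta)$, and the rescaled value is

$$E=\frac{\lambda}{1+b}+\hat\beta_0\Bigl(\nu(1)-\frac1{1+b}\Bigr)=1-\frac{\zeta^2}{20}+\frac\eta2+O(\delta^3).$$

Since $\int_0^1\sqrt{\nu''}=1-\zeta^2/24+O(\delta^3)$, we obtain, uniformly in $q\in[0,1]$,

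$$\int_q^{q+\delta}\sqrt{g''}-e=\delta\sqrt{\bar c}\,\Bigl(\frac{\zeta^2}{120}-\frac\eta2\Bigr)+O(\delta^4). \tag{6}$$

Call $z$ a *$\tau$-candidate* if:

- $|z|^2=\delta$ and $\nabla G(z)=\lambda'z$ with $|\lambda'-\lambda^+|\le\tau$;
- $|G(z)-e|\le\tau$;
- the Riemannian Hessian at $z$ is at most $-\eta\sqrt{c_+}/4$.

**Lemma 1.** *Let $q\ge q_{\min}>0$, and let $\delta$ be small in terms of $g$ and $q_{\min}$. There is $\Theta>0$ such that for every $\theta>0$ and all small enough $\tau$, the following hold for some $c>0$ and all large $N$.*

*(a) With probability at least $1-e^{-cN}$ there are at least $e^{N(\Theta-\theta)}$ candidates.*

*(b) Let $B(z)$ be an event depending measurably on $z$ and on finitely many variables jointly Gaussian with $G$. Suppose its probability is at most $\pi_N$, given any values of $G(z),\nabla G(z)$ allowed for a candidate. Then the expected number of candidates at which $B(z)$ occurs is at most $e^{N(\Theta+\theta)}\sqrt{\pi_N}$.*

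*(c) Suppose $d\le1/200$, and put $\Sigma_0=0.091\,\zeta^3/12$. With probability at least $1-e^{-cN}$, at most $e^{N(2\Theta-\Sigma_0+\theta)}$ ordered pairs of candidates, equal pairs included, have $z\cdot z'\ge6\delta/7$.*

*Proof.* We work with $\hat G$. Here $\zeta\asymp\delta$, and $o(1)$ refers to $N\to\infty$ followed by $\tau\to0$.

*Moments.* Let

$$\Omega=\int_{-2}^2\ln(\lambda-\sqrt b\,y)\frac{\sqrt{4-y^2}}{2\pi}\,dy=\tfrac12\ln b+\tfrac12+\eta-\tfrac23\eta^{3/2}+O(\eta^2).$$

Condition on the values and gradients at one point, or at two linearly independent points. The block of the Euclidean Hessian orthogonal to these points is independent of the conditioning. It is $\sqrt b$ times a GOE matrix with limiting spectrum $[-2,2]$.

For the Riemannian Hessian $\mathsf H$ and $s>0$, the statistic $\mathrm{Tr}\ln(\mathsf H^2+s)$ is Lipschitz in the underlying standard Gaussians, uniformly in $N$. Gaussian concentration and the semicircle law [13], followed by $s\to0$, therefore give $\mathbb E\det\mathsf H^2\le e^{2N(\Omega+o(1))}$ under the conditioning.

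The weighted Kac–Rice formula [14] and the Cauchy–Schwarz inequality now give (b), with

$$\Theta=\tfrac12+\Omega-\hat\beta_0E-\rho_0\lambda+\tfrac12\bigl[\hat\beta_0^2\nu(1)+2\hat\beta_0\rho_0+(1+b)\rho_0^2\bigr].$$

Measurable weights are allowed because the formula identifies two finite measures on a finite-dimensional space.

Let $\mathcal G$ be the event that the derivatives of $\hat G$ up to order three are bounded by a large constant on the unit ball. By the usual net argument it has probability at least $1-e^{-cN}$. Under the one-point conditioning, with probability tending to one, $\mathcal G$ holds, the Hessian has twice the required gap, and $|\det\mathsf H|\ge e^{N(\Omega-o(1))}$. So if $Z$ is $1_{\mathcal G}$ times the number of candidates with this doubled gap, then $\mathbb EZ=e^{N(\Theta+o(1))}$.

On $\mathcal G$, distinct candidates are separated by a distance independent of $N$ and $\tau$. Hence pairs whose overlap $t=\sigma_1\cdot\sigma_2$ is close enough to $\pm1$ number at most twice the candidates. The other overlaps lie in a compact subset of $(-1,1)$. There the two values and gradients have a nondegenerate law, because $\nu$ has both quadratic and cubic terms.

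Put $P_\pm=(1\pm\nu'(t))/(1\pm t)$. Take any numbers $\hat\beta,A_+,A_-$, and set $\rho=(A_++A_-)/2$ and $R=(A_+-A_-)/2$. The expected number of pairs with overlap $t$ has exponent at most $F+o(1)$, where

$$\begin{aligned}F={}&1+2\Omega-\tfrac12\ln(P_+P_-)-2\hat\beta E-2\rho\lambda\\&+\hat\beta^2[\nu(1)+\nu(t)]+b\rho^2+\nu''(t)R^2+\sum_\pm\bigl[\hat\beta(1\pm t)P_\pm A_\pm+\tfrac12P_\pm A_\pm^2\bigr].\end{aligned} \tag{7}$$

The first three terms come from the volume, the determinants and the gradient components orthogonal to both points. For the remaining six Gaussian variables we use $-\frac12y^TC^{-1}y\le-a\cdot y+\frac12a^TCa$, with the linear form

$$\sum_{i=1,2}\bigl[\hat\beta\,\hat G(\sigma_i)+u_i\cdot\nabla\hat G(\sigma_i)\bigr].$$

Here $u_i$ lies in the plane of the two points, with $u_i\cdot\sigma_i=\rho$ and $u_i\cdot\sigma_{3-i}=R$. The second line of (7) is $N/2$ times the variance of this form.

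We claim that the multipliers can be chosen so that $F\le2\Theta$. Write $A_\pm=(1+\alpha_\pm)/\sqrt{P_\pm}$. Then $F=T_1+T_2+T_3$ exactly, with

$$\begin{aligned}T_1&=2+2\Omega+2\ln\rho+b\rho^2-2\rho\lambda,\\ T_2&=\ln(1-R^2/\rho^2)+\nu''(t)R^2,\\ T_3&=\sum_\pm\Bigl[\alpha_\pm+\tfrac12\alpha_\pm^2-\ln(1+\alpha_\pm)+\hat\beta(1\pm t)\sqrt{P_\pm}\,(1+\alpha_\pm)\Bigr]\\&\qquad-2\hat\beta E+\hat\beta^2[\nu(1)+\nu(t)].\end{aligned}$$

*Overlaps near $-1$.* For $t\le-1+t_0$ take $\hat\beta=\alpha_\pm=0$, and put $u=1-A_+/A_-$. If $t_0$ and then $\delta$ are small, we have $P_+\ge1+\zeta/t_0$ and $1-O(\zeta)\le P_-\le1$. Hence $u\ge\zeta/(4t_0)$. Substitution gives

$$F=\ln(1-u)+u+\tfrac12u^2+O(\zeta u^2+\zeta^2u+\zeta^3),$$

with a constant independent of $t_0$. The first three terms sum to at most $-u^3/3$. We fix $t_0$ so small that $F<0$ in this range.

*The other overlaps.* For $t\in[-1+t_0,1]$ put $w=1/(1+t)$ and $v=t^2w$, and choose

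$$k=\frac{0.9-3v(1-t)}{1+t^3},\qquad \hat\beta=\hat\beta_0+\zeta(k-0.9),\qquad \alpha_\pm=\alpha_0-\tfrac12\hat\beta(1\pm t),$$

where $\alpha_0=\rho_0-1+\hat\beta_0/2=O(\zeta^2)$.

At $t=0$ these are the minimizing multipliers, so $F(0)=2\Theta$. The partial derivative of (7) in $t$ vanishes there, because $R=0$, $\nu'(0)=0$ and $P_+'(0)=-P_-'(0)$. Hence $F'(0)=0$.

Up to errors $O(\zeta^2)$,

$$P_+=1-\zeta t(1-t)w,\quad P_-=1+\zeta t,\quad \rho=1-\tfrac12\zeta(k+v),\quad R=\tfrac12\zeta t(w-k).$$

The identity $\sum_\pm(1\pm t)P_\pm=2$ gives

$$\sum_\pm(1\pm t)\sqrt{P_\pm}=2-\tfrac14\zeta^2v(1-t)+O(\zeta^3).$$

The second-order terms of $T_3$ combine into $\sum_\pm[\alpha_\pm+\hat\beta(1\pm t)/2]^2=O(\zeta^4)$. What remains, up to errors $O(\zeta)$, is

$$\begin{aligned}T_1/\zeta^3&=\tfrac1{12}(1-k-v)^3-d^2(1-k-v)-\tfrac43d^3,\\ T_2/\zeta^3&=\tfrac14t^2(w-k)^2(2t-1-k-v),\\ T_3/\zeta^3&=\tfrac1{12}k^3(1+3t^2)-\tfrac16k^2(1+t^3)+k\bigl[\tfrac1{10}-d^2-\tfrac14v(1-t)\bigr].\end{aligned}$$

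Twelve times their sum equals

$$(1+t^3)k^2-2k[0.9-3v(1-t)]+1-v[3(1-t)+v^2+3w^2]-12d^2(1-v)-16d^3 .$$

At $t=0$ this gives

$$\Theta=\frac{\zeta^3}{24}\,(0.19-12d^2-16d^3)+O(\zeta^4)>0 .$$

The function $F-2\Omega$ is smooth in $(t,q,\delta,d)$, including at $\delta=0$, so its expansion may be differentiated twice in $t$. Using $F'(0)=0$ and inserting $k$, we get

$$F(t)-2\Theta=\frac{\zeta^3t^2}{12}\left[\frac{\Pi(t)}{(1+t)^2(1+t^3)}+O(\zeta)\right], \tag{8}$$

where

$$\Pi=t(1-t)^3(4-t+t^2)-0.19\,t(1+t)^2-0.6(1-t^2)+12d^2(1+t)(1+t^3).$$

Recall that $12d^2\le1/27$. For $t\le0$ this gives $\Pi\le-3.8|t|-0.5(1-t^2)\le-0.5$.

For $0\le t\le1$ we have $8t(1-t)^2\le1+t$. Indeed, the difference is at least $(1-7t/2)^2$ when $t\le3/7$, and the left side never exceeds $32/27$. The first term of $\Pi$ is therefore at most $(1-t^2)/2$, and

$$\Pi\le-(1+t)\bigl[0.1+0.09\,t+0.19\,t^2-(1+t^3)/27\bigr]\le-0.06 .$$

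This proves the claim for small $\delta$.

*Proof of (c).* For $s=1-t\le1/7$, the first term of $\Pi$ is at most $0.05(1-t^2)$. At $d=0$ it follows that

$$-\frac{t^2\Pi}{(1+t)^2}\ge0.19\,t^3+0.21\,s\ge0.091(1+t^3)+0.001,$$

where the last step uses $t^3\ge1-3s+2.8s^2$. The term in $d$ adds at most $6d^2\le0.00015$ to $12(F-2\Theta)/\zeta^3$. Hence $F\le2\Theta-\Sigma_0$ on $[6/7,1]$. Also $\Theta>\Sigma_0$, which takes care of equal pairs. Markov's inequality on $\mathcal G$ gives (c).

*Proof of (a).* Define $Z$ with a smaller window $\tau'$. The claim gives $\mathbb EZ^2\le e^{N(2\Theta+o(1))}$. By the Paley–Zygmund inequality, $Z\ge e^{N(\Theta-\theta)}$ with probability at least $e^{-aN}$, where $a>0$ can be made arbitrarily small by decreasing $\tau'$.

By Gaussian isoperimetry, with probability at least $1-e^{-aN}$ the standard Gaussian couplings lie within distance $2\sqrt{2aN}$ of this event. Such a displacement changes $\hat G$ by $O(\sqrt a)$ in $C^2$ norm. The points counted by $Z$ have a fixed gap and separation, and the third derivatives are bounded. For small $a$ they therefore persist as distinct $\tau$-candidates. ∎

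***The Chain.*** We now choose levels $0=q_0<q_1<\dots<q_n=Q$, and write $\delta_j=q_j-q_{j-1}$ and $c_j=g''(q_j)$. Step $j$ runs from $q_{j-1}$ to $q_j$, and its parameters carry the index $j$. The main parameter is a small length $h$. From now on $o(1)$ refers to $h\to0$.

Put $\iota=g'''(q_c)/(2g''(q_c))=x_c\sqrt{g''(q_c)}$. The function $\phi$ is analytic. It is not affine, because $\phi^{-2}$ is a nonconstant polynomial. So there is an integer $\kappa\ge0$ with $-\phi''(q)\asymp(q_c-q)^\kappa$ just below $q_c$. Let $\Delta_0=h^{(3+\kappa)/2}$.

For $\Delta\asymp\Delta_0$, define $Q$ in case (i) by

$$1-Q=\phi(Q)(1-\Delta).$$

Since $x_c<1$, this has a solution $Q=q_c+O(\Delta)$ that is continuous in $\Delta$. In case (ii) take $Q=1$. In both cases put $\chi=\phi(Q)(1-\Delta)$.

The *upper part* of the chain begins with the *long step*, from $Q-17h/16$ to $Q-h/16$. It continues with *short steps* through the levels

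$$Q-\delta_n\varrho^{\,i}\quad(i=i_0,\dots,1,0),\qquad\text{and then } Q.$$

Here $\delta_n=19\Delta/\iota$ and $i_0=\lceil\log_3(h/\Delta_0)\rceil$, and $\varrho$ is fixed by $\delta_n\varrho^{\,i_0}=h/16$. Thus $\varrho=3+o(1)$. For a step $j$ of the upper part set

$$\eta_j=\sum_{i\le j}(1-\omega_i)\,\zeta_i/10, \tag{9}$$

where the sum starts at the long step. By (5), the long step has $\lambda_j^-=2\sqrt{c_{j-1}}$, and each later step has $\lambda_j^-=\lambda_{j-1}^+$.

**Lemma 2.** *For small $h$ there is $\Delta\asymp\Delta_0$ such that $\lambda_n^+=\chi^{-1}+\chi c_n$, and $0<\eta_j\le(1+o(1))\Delta^2$ throughout the upper part.*

*Proof.* Let $L$ be the chord of $\phi$ over a step. The average of $L^{-2}$ over the step is $\sqrt{c_-c_+}$, so

$$1-\omega=\frac1{\delta\sqrt{c_-c_+}}\int_q^{q+\delta}\bigl(L^{-2}-\phi^{-2}\bigr).$$

Hence $|1-\omega|\le C\delta^2\sup|\phi''|$. Where $\phi$ is concave we also have $1-\omega\ge c\,\delta^2\inf|\phi''|$.

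The long step therefore contributes an amount of order $\Delta_0^2$ to (9). The short steps inside $[0,q_c]$ contribute nonnegative amounts with sum $O(\Delta_0^2)$. The other steps have total length $O(\Delta)$ and contribute $O(\Delta^3)$.

So for small $h$, the ratio $\eta_n/\Delta_0^2$ lies between two positive constants that depend only on $g$. It is continuous in $\Delta$. The intermediate value theorem gives $\Delta\asymp\Delta_0$ with $\eta_n=\Delta^2/(1-\Delta)$, which is the required identity. The same estimates bound the partial sums $\eta_j$. ∎

Every upper step now has $d_j\le1/19+o(1)$, and the long step has $d=o(1)$. Lemma 1 applies to all of them with $q_{\min}=q_c/2$.

The *lower part* begins with a small level $q_1$, at which no condition is imposed. It continues up to $Q-17h/16$ by steps of a common length $\delta_*$, with $\eta_j=(\zeta_j/20)^2$. We choose first $h$, then $q_1$, then $\delta_*$, so that Lemma 1 applies to these steps too. The number of steps does not depend on $N$.

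Let $\varepsilon_h$ be the sum of the left side of (6) over the upper part. The short steps have total length $h/16$, so

$$1-o(1)\le\frac{120\,\varepsilon_h}{\sqrt{g''(q_c)}\,\iota^2h^3}\le1+16^{-3}+o(1). \tag{10}$$

In case (i) we also add to $\varepsilon_h$ the decrease of (3) when $q_c$ is replaced by $Q$. This is $O(\Delta^3)$, because $\sqrt{g''}+U'=O(\Delta^2)$ on $[q_c,Q]$. Thus (10) is unchanged.

***The Stability Matrix.*** A *chain* is a sequence of orthogonal vectors $z_1,z_2,\dots$ with $|z_j|^2=\delta_j$. Put $m_j=z_1+\dots+z_j$. For $j\ge2$ and $z$ orthogonal to $z_1,\dots,z_{j-1}$, define

$$G_j(z)=H(m_{j-1}+z)-H(m_{j-1})-\nabla H(m_{j-1})\cdot z .$$

For a deterministic chain,

$$N\,\mathbb E\,G_j(z)H(m)=K(m_{j-1}\cdot m,\;z\cdot m). \tag{11}$$

So $G_j$ has the law of the field $G$ of step $j$. It is independent of $H$ and $\nabla H$ on the span of $z_1,\dots,z_{j-1}$.

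Let $\mathbb P_j$ denote the law of $H$ conditioned on $G_i(z_i)=e_i'$ and $\nabla G_i(z_i)=\lambda_i'z_i$ for $2\le i\le j$. The values $(e_i',\lambda_i')$ may be any within $\tau_0$ of $(e_i,\lambda_i^+)$, and all bounds below are uniform in them.

**Lemma 3.** *For small $h$ there is $\gamma>0$ with the following property. Given $\vartheta>0$, choose $q_1$, $\delta_*$ and $\tau_0$ small enough, in this order. Then for some $c>0$ and large $N$, with $\mathbb P_n$-probability at least $1-e^{-cN}$,*

$$|\nabla\Phi(m_n)|\le\vartheta,\qquad|\Phi(m_n)-\Phi_c+\varepsilon_h|\le\vartheta,\qquad\nabla^2\Phi(m_n)\preceq-2\gamma I. \tag{12}$$

*Proof.* The conditional mean is continuous in the conditioned values, and the covariance does not depend on them. We may therefore compute at $(e_i,\lambda_i^+)$. By (11) the mean is

$$\bar H(m)=\sum_{j\ge2}M_j(m_{j-1}\cdot m,\;z_j\cdot m).$$

Let $V$ be the span of the chain. For $m\in V$, the components of $\nabla H(m)$ orthogonal to $V$ are independent centered fields. Their covariance is $\Gamma/N$, where

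$$\Gamma(m,m')=g'(m\cdot m')-\sum_{j\ge2}f_j(m)f_j(m'),\qquad f_j(m)=\frac{g'(m_j\cdot m)-g'(m_{j-1}\cdot m)}{\sqrt{\delta_j\bar c_j}} .$$

The value at $m_n$ and the first two derivatives along $V$ are finitely many Gaussians of variance $O(1/N)$, so they concentrate at their means.

*Value and gradient.* We have $\bar H(m_n)=\sum_je_j$. With (6), this gives the second estimate in (12).

Since $\Gamma(m_n,m_n)=g'(q_1)$, the gradient orthogonal to $V$ has norm $O(\sqrt{q_1})$. For $i\ge2$, the coefficient of $z_i$ in $\nabla\bar H(m_n)$ is

$$\lambda_i^++\sum_{j>i}(\lambda_j^+-\lambda_j^-)=\lambda_n^++\sum_{j=i}^{n-1}(\lambda_j^+-\lambda_{j+1}^-)=\lambda_n^++O(\delta_*).$$

Indeed, the last summands vanish in the upper part and are $O(\delta_*^2)$ in the lower part. The component along $z_1$ is $O(\sqrt{q_1})$. In case (i), Lemma 2 gives $\lambda_n^+=-2U'(Q)$. The first estimate in (12) follows in both cases.

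*Reduction of the Hessian.* On $V^\perp$ the Hessian is $\sqrt{c_n}\,\mathrm{GOE}-\lambda_n^+$, independently of the other blocks. In case (ii) this holds up to an arbitrarily small multiple of the identity. This block has a gap of order $\Delta^2$. The normalized trace of its inverse tends to $-\chi$, because $\chi\sqrt{c_n}<1$.

By concentration of Gaussian quadratic forms, the Schur complement on $V$ is arbitrarily close to a deterministic form $\mathcal Q$, with exponentially high probability. For $u\in V$ put $S_j=m_j\cdot u$ and $S_0=0$. Using $\partial_u\partial_u'\Gamma=c_n|u|^2+g'''(Q)S_n^2-\sum_j(\partial_uf_j)^2$, we find

$$\mathcal Q(u)=\partial_u^2\bar H-\frac{|u|^2}\chi-\chi\sum_{j\ge2}(\partial_uf_j)^2-\bigl[\chi g'''(Q)+2\chi^{-2}-2c_n\bigr]S_n^2 . \tag{13}$$

In case (ii) we restrict to $S_n=0$.

Now $|u|^2=\sum_j(S_j-S_{j-1})^2/\delta_j$. Fix $j\ge2$, and write $S_+=S_j$, $S_-=S_{j-1}$ and $D=S_+-S_-$. Step $j$ contributes to the first three terms of (13) the amount

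$$\begin{aligned}\frac1\delta\Bigl\{&-\frac{D^2}\chi-\frac\chi{\bar c}(c_+S_+-c_-S_-)^2+2rD(c_+S_+-c_-S_-)\\&+(\ell-r)\bigl[(c_+-c_-)S_+^2+c_-D^2\bigr]\Bigr\}+r\,g'''(q_j)S_+^2-\ell\,g'''(q_{j-1})S_-^2 .\end{aligned}$$

This equals $-J_jD^2+v_j^+S_+^2+v_j^-S_-^2$, where, with $c'=(c_+-c_-)/\delta$,

$$\begin{aligned}\delta J_j&=\chi^{-1}+\chi c_-c_+/\bar c-rc_+-\ell c_-,\\ v_j^+&=c'(\ell-\chi c_+/\bar c)+r\,g'''(q_j),\\ v_j^-&=-c'(r-\chi c_-/\bar c)-\ell\,g'''(q_{j-1}).\end{aligned}$$

The first level contributes $-J_1S_1^2$, with $J_1=1/(\chi q_1)$. Thus $-\mathcal Q$ is the energy of a row of springs of stiffness $J_j$, plus on-site terms.

*The springs.* Put $a_j=1-\chi\sqrt{c_j}$ and $y_j=\Delta+Q-q_j$. Then $\Delta\le a_j\le1$, and $a_j\asymp y_j$ with constants depending only on $g$. From (4),

$$\begin{aligned}\chi\delta_jJ_j={}&a_{j-1}a_j-\Bigl(1-\frac{a_{j-1}+a_j}2\Bigr)\eta_j-(a_{j-1}-a_j)\frac{\zeta_j}{20}\\&+O\bigl(\delta_j^2(a_{j-1}+\delta_j)\bigr).\end{aligned}$$

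In the upper part, $a_{j-1}-a_j=(1+o(1))\zeta_j=(1+o(1))\iota\delta_j$. Our choice of lengths then gives

$$\zeta_j\le(19+o(1))\,a_j,\qquad a_{j-1}-a_j\ge a_{j-1}/2 .$$

Lemma 2 gives $\eta_j\le(1+o(1))a_j^2$. Hence

$$\chi\delta_jJ_j\ge(a_{j-1}-a_j)(a_j-\zeta_j/20)-o(a_{j-1}a_j)\ge a_{j-1}a_j/50. \tag{14}$$

The final bound also holds for $j=1$, and in the lower part once $\delta_*$ is small.

Let $\mathcal D=\sum_jJ_j(S_j-S_{j-1})^2$. Then $\mathcal D\ge\Delta^2|u|^2/(50\chi)$. Since $\delta_i/(y_{i-1}y_i)=1/y_i-1/y_{i-1}$, the Cauchy–Schwarz inequality also gives

$$S_j^2\le\mathcal D\sum_{i\le j}J_i^{-1}\le C\,\mathcal D/y_j. \tag{15}$$

*The on-site terms.* Put $\Upsilon=(2\phi-\chi)g'''$. Expansion to first order gives

$$v_j^+=\Upsilon(q_j)+W_j+O(\delta_j^2),\qquad v_j^-=-\Upsilon(q_{j-1})+W_j+O(\delta_j^2),$$

where

$$W_j=\frac{\delta_j}2\,(\phi-\chi)\Bigl(\frac{(g''')^2}{g''}-g''''\Bigr)\Big|_{q_j}.$$

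Concavity of $\phi$ means $g''''\ge\frac32(g''')^2/g''$. The last factor in $W_j$ is therefore nonpositive on $[0,q_c]$ and negative near $q_c$. So $W_j\le0$ for all $j$.

The terms in $\Upsilon$ telescope. At the lower end they leave $-\Upsilon(q_1)S_1^2\le0$. At the upper end, in case (i), they combine with the last term of (13). The resulting coefficient of $S_n^2$ is

$$2g'''(Q)\,(\phi(Q)-\chi)-2(\chi^{-2}-c_n)\le-4c_n\Delta\,(1+\phi'(Q))<0,$$

where we used $x_c<1$. Only the errors $O(\delta_j^2)$ remain, and by (15)

$$\mathcal Q\le-\mathcal D\Bigl(1-C\sum_{j\ge2}\delta_j^2/y_j\Bigr).$$

In the upper part $\delta_j=O(y_j)$, so its contribution to the sum is $O(h)$. The lower part contributes $O(\delta_*/h)$. Hence $\mathcal Q\le-\mathcal D/2\le-c\Delta^2|u|^2$.

Finally, the off-diagonal block has norm bounded by a constant depending only on $g$, by the formula for $\Gamma$. Completing the square gives $\nabla^2\Phi(m_n)\preceq-c\Delta^6I$. This bound does not depend on $q_1$, $\delta_*$ or $\vartheta$. ∎

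***The Complexity.*** We can now prove the Theorem. Given a small $\varepsilon$, choose $h$ so that

$$\sqrt{g''(q_c)}\,\iota^2h^3/120=\varepsilon/1.001 .$$

By (10), $0.99\,\varepsilon<\varepsilon_h<\varepsilon$. For the long step,

$$0.995\,\Sigma_0=\Bigl(\frac{0.995\times0.91}{1.001}+o(1)\Bigr)x_c\,\varepsilon>0.9\,x_c\,\varepsilon. \tag{16}$$

Take $\vartheta$ small in terms of $h$ and $\gamma$, and fix the other parameters by Lemma 3. We define *good* chains by downward induction on their length.

- A chain of length $n$ is good if (12) holds.
- If $j$ is not the long step, a chain of length $j-1$ is good if it has a good extension by some $z_j$.
- If $j$ is the long step, a chain of length $j-1$ is good if it has at least $e^{0.995\Sigma_0N}$ good extensions whose last vectors have pairwise inner products below $6h/7$.

We claim that a deterministic chain of length $j$ is good with $\mathbb P_j$-probability at least $1-e^{-cN}$, for some $c>0$ depending on $j$. For $j=n$ this is Lemma 3.

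Assume the claim for $j$, with constant $c$. By rotation invariance this constant is the same for all chains. Under $\mathbb P_{j-1}$ the field $G_j$ has its unconditioned law. Apply Lemma 1 to it, with $\theta<c/8$ and $\tau\le\tau_0$. Conditioning further on the value and gradient at a candidate produces a law $\mathbb P_j$.

By (b), the expected number of candidates that do not give a good extension is at most $e^{N(\Theta+\theta-c/2)}$. By (a) and Markov's inequality, at least $\frac12e^{N(\Theta-\theta)}$ candidates give good extensions, except with exponentially small probability. This completes the induction step unless $j$ is the long step.

For the long step, join two good candidates when their inner product is at least $6h/7$. By (c) and Turán's theorem, this graph has an independent set of size at least

$$\frac{\tfrac14e^{2N(\Theta-\theta)}}{e^{N(2\Theta-\Sigma_0+\theta)}}=\tfrac14e^{N(\Sigma_0-3\theta)}.$$

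For small $\theta$ this exceeds $e^{0.995\Sigma_0N}$, and the claim follows.

The law $\mathbb P_1$ is the original law of $H$. So with probability at least $1-e^{-cN}$ we obtain $e^{0.995\Sigma_0N}$ end points satisfying (12), all with the same lower part. Their long steps are more than $\sqrt{2h/7}$ apart, and the short steps move each point by $\sqrt h/4$. The end points are therefore more than $0.03\sqrt h$ apart.

With exponentially high probability, the derivatives of $\Phi$ up to order three are bounded near the sphere $|m|^2=Q$. For small $\vartheta$, each end point then lies within $O(\vartheta/\gamma)$ of an exact critical point with Hessian at most $-\gamma I$. These critical points are distinct, and their values lie in the required window.

In case (i), $(1-Q)^2g''(Q)=(1-\Delta)^2$, so Plefka's condition holds after decreasing $\gamma$ if necessary. Together with (16), this proves the Theorem. ∎

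***Conclusions.*** In the FRSB phase of the spherical $2+p$ model, apart from one end point, strict TAP minima are exponentially numerous arbitrarily close to equilibrium. Their complexity is at least $0.9\,x_c\,\varepsilon$ at excess free energy $\varepsilon T$. Exponentially many low-lying strict minima are therefore not peculiar to phases with a jump in the Parisi function.

This does not contradict the replica calculation of Ref. [1], but it shows that the complexity computed there does not count all strict minima. It is also compatible with marginal stability, because the gap we obtain tends to zero with $\varepsilon$. At zero temperature it shows that, for these mixtures, the marginality proved in Ref. [7] does not extend to any energy window of fixed width.

We have proved only a lower bound, and we do not claim that these minima outnumber marginal states or saddles. The factor $9/10$ comes from the second moment and separation estimates. By analogy with Ref. [4] we expect the true slope to be $x_c$. Both this value and the end point $x_c=1$ are left open here.

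---

[1] A. Crisanti and L. Leuzzi, Phys. Rev. Lett. **93**, 217203 (2004), arXiv:cond-mat/0407129; see also arXiv:cond-mat/0505748.

[2] A. Crisanti, L. Leuzzi, G. Parisi and T. Rizzo, Phys. Rev. Lett. **92**, 127203 (2004); Phys. Rev. B **70**, 064423 (2004).

[3] T. Aspelmeier, A. J. Bray and M. A. Moore, Phys. Rev. Lett. **92**, 087203 (2004); A. Annibale, G. Gualdi and A. Cavagna, J. Phys. A **37**, 11311 (2004); M. Müller, L. Leuzzi and A. Crisanti, Phys. Rev. B **74**, 134431 (2006).

[4] *Marginal all the way down to equilibrium: full replica symmetry breaking among excited metastable states in the landscape of the Sherrington-Kirkpatrick spin glass*, arXiv:2612.23434; see also T. De Chirico and L. Leuzzi, arXiv:2609.04006.

[5] J. Kent-Dobias and J. Kurchan, *How to count in hierarchical landscapes*, arXiv:2207.06161.

[6] D. Belius and M. A. Schmidt, *Complexity of local maxima of given radial derivative for mixed p-spin Hamiltonians*, preprint (2022).

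[7] M. Sellke, *On marginal stability in low temperature spherical spin glasses*, arXiv:2409.15728.

[8] E. Subag, Comm. Pure Appl. Math. **74**, 1021 (2021).

[9] A. Auffinger, G. Ben Arous and J. Černý, Comm. Pure Appl. Math. **66**, 165 (2013); E. Subag, Ann. Probab. **45**, 3385 (2017).

[10] B. Huang and M. Sellke, *A constructive proof of the spherical Parisi formula*, arXiv:2311.15495.

[11] A. Crisanti and H.-J. Sommers, Z. Phys. B **87**, 341 (1992); M. Talagrand, Probab. Theory Relat. Fields **134**, 339 (2006); W.-K. Chen, Electron. J. Probab. **18**, no. 94 (2013).

[12] W.-K. Chen and A. Sen, Comm. Math. Phys. **350**, 129 (2017).

[13] G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices* (Cambridge University Press, 2010).

[14] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields* (Wiley, 2009), Chapter 6.
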